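# How Much Can an Asymptotically Optimal Linear Bandit Algorithm Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotically optimal information-directed sampling (IDS) algorithm of Kirschner, Lattimore, Vernade and Szepesvári discards all but polylogarithmically many of its $n$ observations, and consults the round number only to decide when to exploit. We determine how little an algorithm of this form can remember. On almost every instance, a consistent algorithm that uses $w$ memory states has regret at least $(c^*-o(1))\log(n)\exp(\kappa\log(n)^2/w^2)$, where $c^*$ is the Graves–Lai constant and $\kappa>0$ depends on the instance. For $w\le\log(n)$ this is tight up to the constants. In the other direction, the worst-case, gap-dependent and asymptotic guarantees of IDS can all be retained as soon as $w/\log(n)\to\infty$, with no clock and no knowledge of the horizon. Hence $\log_2\log(n)+\omega(1)$ bits are necessary and sufficient for asymptotic optimality.

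## 1 Introduction

In a stochastic linear bandit, a learner picks actions $x_1,x_2,\dots$ from a finite set $\mathcal X\subset\mathbb R^d$ and receives rewards $y_t=\langle x_t,\theta\rangle+\epsilon_t$, where $\theta$ is unknown and $\epsilon_t$ is noise. With $x^*$ the best action, the regret after $n$ rounds is

$$R_n(\theta)=\mathbb E\Big[\sum_{t=1}^n\langle x^*-x_t,\theta\rangle\Big].$$

On a fixed instance, the best rate for a consistent learner is $c^*\log(n)$, where $c^*$ is the value of a convex program (Graves and Lai, 1997). Lattimore and Szepesvári (2017) attained this rate for linear bandits. Tirinzoni et al. (2020) and Kirschner et al. (2021) combined it with near-optimal worst-case regret, and Wagenmaker and Foster (2023) studied how soon it can be reached.

The IDS algorithm of Kirschner et al. has an unusual architecture. It ignores the rewards from exploitation rounds, which on a fixed instance are all but polylogarithmically many. Its exploration runs on a separate local time, and the global round number enters only through the test that decides whether to exploit. The authors discard data for the sake of their analysis and count this among the limitations of their result. It can also be read as a positive statement: an optimal learner may forget almost everything. We ask how far that statement can be strengthened.

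Learning with finite memory has a long history, surveyed by Berg et al. (2023). The closest lower bound is by Cover and Hellman (1970), for two arms whose reward laws are known up to their order. When likelihood ratios are bounded, the best long-run fraction of wrong pulls is exponentially small in the number of states, which already points to the scale $\log(n)$. With Gaussian observations, two states make the long-run error arbitrarily small (Hellman and Cover, 1970), so a lower bound must account for the time spent learning. Finite-sample versions of the testing problem were studied by Flower and Hellman (1972) and Cover et al. (1976). None of these works concerns the constant in front of $\log(n)$.

On the algorithmic side, Liau et al. (2018) obtain logarithmic regret for $k$ arms, with a suboptimal constant, using $O(\log(kn))$ bits. Huang et al. (2026) study the interaction of such budgets with batching. Baudry et al. (2021) attain the optimal constant for unstructured bandits while storing $\omega(\log n)$ rewards per arm.

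**Contributions.** Our main result is a lower bound on the regret in terms of the number of *states* used on the given instance. It applies to every consistent algorithm with the architecture just described, and shows that no constant multiple of $\log(n)$ states permits asymptotic optimality. Two constructions complement it. The first runs IDS in short bursts, erases the exploration data too, and keeps all three regret guarantees with any $\omega(\log n)$ states. This is exponentially fewer bits than a round counter occupies. The second matches the lower bound for smaller budgets. Together they give exact memory thresholds for *consistency*, *logarithmic regret* and *asymptotic optimality*.

**Notation.** Logarithms are natural unless a base is shown. For an allocation $\alpha\in\mathbb R_{\ge0}^{\mathcal X}$, let $V(\alpha)=\sum_x\alpha(x)xx^\top$, and write $\|v\|_V^2=\langle v,Vv\rangle$. The unit allocation on $x$ is $e_x$. The upper tail of the standard Gaussian is $\bar\Phi$.

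### 1.1 Setting

The set $\mathcal X$ has $k\ge2$ elements, spans $\mathbb R^d$, lies in the unit ball and has diameter at most one. The parameter belongs to a known convex polytope $\mathcal M$ of diameter at most one, with the origin in its interior. The noise is independent and standard Gaussian.

An *instance* is a parameter $\theta\in\mathcal M$ with a unique optimal action $x^*$. Its gaps are $\Delta(x)=\langle x^*-x,\theta\rangle\le1$, and $\Delta_{\min}$ is the smallest positive gap. A sequence of policies, one for each horizon, is *consistent* if $R_n(\theta)\le n^{o(1)}$ on every instance.

**Asymptotic Lower Bound.** Let $\mathcal C^*$ be the set of $\nu\in\mathcal M$ with $\langle x-x^*,\nu\rangle\ge0$ for some $x\ne x^*$. Then

$$c^*=\inf_{\alpha\ge0}\ \sum_x\alpha(x)\Delta(x)\quad\text{s.t.}\quad \tfrac12\|\nu-\theta\|^2_{V(\alpha)}\ge1\ \text{ for all }\nu\in\mathcal C^*. \tag{1}$$

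Let $\mathcal C_0=\{\nu\in\mathcal C^*:\langle x^*,\nu-\theta\rangle=0\}$, and let $\Lambda$ be the set of instances in $\mathcal C_0$. Change-of-measure arguments give constraints for $\nu\in\Lambda$, so we call $\theta$ *regular* if $\Lambda$ is dense in $\mathcal C_0$. Almost every instance is regular (Lemma 11).

We use IDS only through the following facts. Write $R_N^{\rm IDS}$ for its regret and $s_N$ for its number of exploration rounds up to time $N$.

**Theorem 1** (Kirschner et al., 2021, Theorems 2, 3, 5 and Lemma 21). *On every instance and for all $N\ge2$, with universal constants,*

$$R_N^{\rm IDS}=O\big(d\sqrt N\log N\big),\qquad R_N^{\rm IDS}=O\big(d^3\Delta_{\min}^{-1}\log(N)^2\big).$$

*On every fixed instance with $x^*\ne0$, we have $R_N^{\rm IDS}\le(c^*+o(1))\log N$ and $\mathbb E[\sqrt{s_N}]=O(\log(N)^2)$.*

In addition, their exploitation condition (E) and their time-uniform confidence bound directly give, for $t\ge2$,

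$$\mathbb P[\text{IDS exploits a suboptimal action in some round}\ge t]\le\frac1{t\log t}. \tag{2}$$

## 2 Linear Bandits with Few Memory States

**Machines.** A *machine* has a measurable state space and a fixed initial state. Each state $i$ carries a deadline $T(i)\in\{0,1,\dots,\infty\}$, an action $\hat x(i)$ and a distribution $\mu(\cdot\mid i)$ over actions. In round $t$ and state $i$, it acts as follows.

- If $t\le T(i)$, it *exploits*: it plays $\hat x(i)$, discards the reward and stays in $i$.
- Otherwise it takes a *step*: it plays $x\sim\mu(\cdot\mid i)$, observes $y$, and draws its next state from a kernel $K(\cdot\mid i,x,y)$.

IDS is a machine. Its state is its exploration data, and the deadline is the last round in which that data passes the exploitation test. A machine is *clock-free* if all deadlines are zero. Any policy is a clock-free machine whose state is the history, so the definition serves only to fix what counts as memory. In particular, any use of time beyond the comparison with a deadline must be paid for in states.

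**Memory.** A sequence of machines, one for each horizon $n$, *uses $w_n$ states on $\theta$* if there are sets $W_n$ of at most $w_n$ states such that

$$\mathbb P_\theta[\text{the state lies in }W_n\text{ in all rounds }1,\dots,n]\to1 .$$

The machines may use more memory on other instances, or with vanishing probability. As is customary in finite-memory inference, randomness and the description of the kernels are free.

**Trials.** A *trial* of length $N$ runs IDS from scratch for $N$ rounds. It *reports* the action of the first exploitation round $t\ge N/2$, if there is one. After the rewards are quantized, it needs only finitely many states. The following lemma is proved in Appendix A.5.

**Lemma 2** (Finite-state trials). *For each $N\ge64$ there is a clock-free procedure with finitely many states that lasts $N$ rounds and has the following properties on every instance.*

1. *Its first $t\le N$ rounds have regret at most $R_t^{\rm IDS}+1$.*
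2. *It reports a suboptimal action with probability at most $2/N$.*
3. *If $x^*\ne0$, the probability that it reports $x^*$ tends to one as $N\to\infty$.*

From now on, a trial means this procedure. Let $F(N)$ be the total number of states of the trials of length at most $N$.

**Forgetful IDS.** Suppose that $w_n/\log(n)\to\infty$. Choose nondecreasing positive integers $b_n\to\infty$ that grow slowly enough to satisfy

$$b_n\le1+\log n,\qquad b_n\big(1+F(b_n)\big)=o(w_n/\log n). \tag{3}$$

For epochs $l\ge1$ and levels $j\ge1$, define

$$N_l=8^{2^l},\qquad N_{l,j}=\max(N_l,b_j),\qquad M_{l,j}=\prod_{i=1}^{j-1}\frac{N_{l,i}}8 .$$

> **Algorithm 1: Forgetful IDS.** For epochs $l=1,2,\dots$:
>
> 1. Run an opening trial of length $N_l$. If there is no report, end the epoch. Otherwise let $\hat x$ be the report and set $j=1$.
> 2. *Wait:* play $\hat x$ and ignore the rewards. After each round, stop waiting with probability $1/M_{l,j}$.
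> 3. Run a trial of length $N_{l,j}$ and erase its data.
> 4. If the trial reports $\hat x$, increase $j$ by one. Otherwise the trial *fails*: with probability $j^{-3/2}$ end the epoch, and with the remaining probability decrease $j$ by one.
> 5. If the epoch has not ended, return to line 2.

Between trials, the state is just $(l,j,\hat x)$. The level $j$ records the evidence for $\hat x$. It also serves as a randomized logarithmic clock, in the manner of the approximate counter of Morris (1978). We make no claim about the cost of computing the kernels.

### 2.1 Regret Bounds

There are three results. Theorem 3 shows that Algorithm 1 inherits the guarantees of IDS. Theorem 5 treats budgets below $\log(n)$ states. Theorem 6 is the lower bound that matches both.

**Theorem 3** (Forgetful IDS). *Let $w_n/\log(n)\to\infty$. Algorithm 1 is a single clock-free machine. On every instance and for all $n\ge2$, with universal constants,*

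$$R_n=O\big(d\sqrt n\log n\big),\qquad R_n=O\big(d^3\Delta_{\min}^{-1}\log(n)^2\big).$$

*On every instance with $x^*\neq0$, it satisfies $R_n\le(c^*+o(1))\log n$ and uses $w_n$ states. On such instances, it reads at most $w_n$ of the first $n$ rewards with probability tending to one.*

The proof rests on three counts, which hold on every instance. We regard the opening trial as level zero.

**Lemma 4.** *Conditionally on the history at the start of epoch $l$, the following hold for that epoch.*

1. *The expected number of waiting rounds with $\hat x\ne x^*$ is at most $2$. So is the expected number of trials at positive levels with $\hat x\ne x^*$.*
2. *For $J\ge1$, the expected number of trials at levels at most $J$ is at most $8J^{3/2}$.*
3. *The expected number of trials that begin by round $n$ at levels with $M_{l,j}>n$ is at most $1$.*

**Proof.** Suppose $\hat x\ne x^*$. Let $Y_i$ be the value of $M_{l,j}$ at the $i$-th visit to line 2, and zero once the epoch has ended. Then $Y_1=1$. If the current trial length is $N$, Lemma 2 gives

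$$\mathbb E[Y_{i+1}\mid\text{past}]\le\frac2N\cdot\frac N8\,Y_i+\frac{Y_i}8\le\frac{Y_i}2 .$$

Hence the expected waiting time is at most $2$. Every trial at a positive level follows a waiting round, which completes part 1.

Each failure at a level at most $J+1$ ends the epoch with probability at least $(J+1)^{-3/2}$. There are therefore at most $(J+1)^{3/2}$ such failures in expectation. The number of successes at level $j$ is at most one plus the number of failures at level $j+1$. The count in part 2 is thus at most $1+J+2(J+1)^{3/2}\le8J^{3/2}$.

For part 3, each of at most $n$ waiting rounds triggers such a trial with probability less than $1/n$. ∎

**Proof of Theorem 3.** *Finite-time bounds.* We may assume $n\ge8$. Since $N_{l+1}=N_l^2$, an epoch that begins by round $n$ has $N_l\le n^2$. There are $O(\log\log n)$ such epochs.

Because $N_{l,i}/8\ge\sqrt{N_l}$, the inequality $M_{l,j}\le n$ implies

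$$j\le1+\frac{2\log n}{\log N_l}\le\frac{4\log n}{\log N_l}.$$

A trial of epoch $l$ that begins by round $n$ has length at most $N_l+b_n$. Each trial is a fresh run, so Lemmas 2 and 4 give

$$R_n\le O(\log\log n)+O\Bigg(\sum_{l:N_l\le n^2}\Big(\frac{\log n}{\log N_l}\Big)^{3/2}\Big(1+R^{\rm IDS}_{\min(n,\,N_l+b_n)}\Big)\Bigg).$$

At most two terms have $N_l>\sqrt n$, and each is $O(d\sqrt n\log n)$ by Theorem 1. The other terms sum to $O(dn^{1/4}\log(n)^{5/2})$. This proves the worst-case bound.

With the gap-dependent bound of Theorem 1, the sum is at most a constant times

$$\frac{d^3\log(n)^{3/2}}{\Delta_{\min}}\sum_{l:N_l\le n^2}\Big((\log N_l)^{1/2}+\frac{\log(1+b_n)^2}{(\log N_l)^{3/2}}\Big)=O\Big(\frac{d^3\log(n)^2}{\Delta_{\min}}\Big),$$

where we used (3) and the fact that $\log N_l$ doubles with $l$.

*Asymptotic bound.* Let $x^*\ne0$ and $0<\delta\le1/8$. Suppose an epoch is at level $j$ with $\hat x=x^*$, and every trial at a level at least $j$ fails with probability at most $\delta$. By comparison with a biased random walk, the level ever drops below $j$ with probability at most $\delta/(1-\delta)$.

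A trial at any level $i\ge j$ is then the last one at that level with probability at least $(1-\delta)(1-\frac\delta{1-\delta})=1-2\delta$. Consequently,

$$\mathbb E[\text{number of trials at level }i]\le\frac1{1-2\delta},\qquad \mathbb P[\text{epoch ends}]\le\frac\delta{1-\delta}+\sum_{i\ge1}\frac{\delta\,i^{-3/2}}{1-2\delta}\le5\delta. \tag{4}$$

By Lemma 2 and (4), the conditional probability that epoch $l$ ends tends to zero as $l\to\infty$. So the probability $u_l$ that epoch $l$ ever begins decays faster than any geometric sequence. In particular, $\sum_lu_l\log N_l<\infty$.

Now fix $\delta$. Choose $j_0$ so that every trial of length $N\ge b_{j_0}$ reports $x^*$ with probability at least $1-\delta$ and has regret at most $(c^*+\delta)\log(N/8)$. Let $p_l$ be the probability that epoch $l$ reaches level $j_0$ with $\hat x=x^*$. By (4), such an epoch is the final one with conditional probability at least $1-5\delta$. Hence $\sum_lp_l\le1/(1-5\delta)$.

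The trials with $\hat x=x^*$, $j\ge j_0$ and $M_{l,j+1}\le n$ therefore have total regret at most

$$\sum_lp_l\,\frac{c^*+\delta}{1-2\delta}\sum_{j:M_{l,j+1}\le n}\log\frac{N_{l,j}}8\ \le\ \frac{(c^*+\delta)\log n}{(1-2\delta)(1-5\delta)} .$$

Every other trial has $\hat x\ne x^*$, or $j<j_0$, or $M_{l,j}>n$, or lies at the single level with $M_{l,j}\le n<M_{l,j+1}$. By Lemma 4 and (4), an epoch that has begun starts $O(1)$ such trials by round $n$ in expectation. Each costs $O(\log(N_l+b_n))$. Together with the waiting rounds, they contribute

$$\sum_lu_l\,O\big(\log(N_l+b_n)\big)=O(\log\log n),$$

with constants depending on $\theta$ and $\delta$. Letting $n\to\infty$ and then $\delta\to0$ proves the asymptotic bound.

*Memory.* The number of epochs is finite almost surely. So with probability tending to one, all epochs satisfy $l\le N_l\le b_n$. Since $M_{l,j}\ge8^{j-1}$, a trial at a level $j\ge\log n$ begins by round $n$ with probability at most $8n^{1-\log8}\to0$.

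Outside these exceptional events, all trials begun by round $n$ have length at most $b_n$, and the state stays in a fixed set of size at most

$$b_n\,(2+\log n)\,k\,\big(1+F(b_n)\big)=o(w_n).$$

Finally, the counts above show that $O(\log n)$ trials begin by round $n$ in expectation. Only trials read rewards, and $b_n\log n=o(w_n)$. Markov's inequality gives the last claim. ∎

With fewer than $\log(n)$ states, each state must represent more evidence. Following Hellman and Cover (1970), we arrange this by reacting only to extreme rewards.

**Theorem 5** (Small budgets). *Let $w_n\to\infty$ with $w_n\le\log n$. There are clock-free machines, depending on the horizon, with at most $w_n$ states in total and the following property. For every instance there is a constant $C$ such that, for all large $n$,*

$$R_n\le C\log(n)\exp\big(C\log(n)^2/w_n^2\big).$$

**Proof.** Write $w=w_n$. Enumerate all *guesses* $(z_i,u_i,\delta_i)$, $i\ge1$, with $z_i\in\mathcal X$, $u_i\in\mathbb Q$ and $\delta_i\in\mathbb Q_{>0}$. Under guess $i$, the *score* of a reward $y$ from action $x$ is $y-u_i-\delta_i$ if $x=z_i$, and $u_i-y-\delta_i$ otherwise.

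Every instance has a *correct* guess, for which $z_i=x^*$ and all $k$ scores have mean at least $\delta_i$. If $z_i\ne x^*$, then the score of $z_i$ or that of $x^*$ has mean at most $-\delta_i$.

Set $h_i=\lfloor w/(k2^{i+1})\rfloor$ and keep only the guesses with $h_i\ge1$. For these, define

$$a_i=\frac{\log n}{\delta_ih_i},\qquad D_i=\frac{2^{k+2}kh_i}{\bar\Phi(a_i)} .$$

A *check* of guess $i$ treats the actions in turn. It plays the current action repeatedly and maintains a counter that starts at $1$. The counter goes up when the score exceeds $a_i$, and down when the score is below $-a_i$. The action passes if the counter reaches $h_i+1$. The check is aborted if the counter reaches $0$, and also with probability $1/D_i$ after each round. If all actions pass, the machine commits to $z_i$ forever.

The initial state plays an arbitrary action and starts check $i$ with probability $2^{-i}/D_i$, as in Levin's (1973) universal search. With the remaining probability it stays put. Aborted checks return to this state. The total number of states is at most $1+k+\sum_ikh_i\le w$ for large $n$.

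For a score with mean $v$, the ratio of the densities at $a$ and $-a$ is $e^{2va}$. If $v\le-\delta_i$, a downward move is therefore at least $n^{2/h_i}$ times as likely as an upward move. By the gambler's ruin formula, the action then passes with probability at most $n^{-2}$. There are at most $n$ checks, so wrong commitments contribute at most $1$ to the regret.

For a correct guess $i$, a round produces a move with probability at least $\bar\Phi(a_i)$. Since $h_i\le\log n$, a move is upward with probability at least $3/4$. Without the random aborts, the check would succeed with probability at least $(2/3)^k\ge2^{-k}$ and last at most $2kh_i/\bar\Phi(a_i)$ rounds in expectation. With them, it succeeds with probability at least $2^{-k-1}$.

A visit to the initial state, together with the check it triggers, lasts at most $1+\sum_j2^{-j}\le2$ rounds in expectation. It leads to a commitment with probability at least $2^{-i-k-1}/D_i$. Hence $R_n\le1+2^{i+k+2}D_i$. The claim follows because $i$ is fixed, $h_i=\Theta(w)$, and $1/\bar\Phi(a)=O(e^{a^2})$. ∎

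We now turn to the main result.

**Theorem 6** (Lower bound). *Let $\theta$ be a regular instance with $c^*>0$. There is a $\kappa>0$, depending only on $\mathcal X$, $\mathcal M$ and $\theta$, such that every consistent sequence of machines that uses $w_n$ states on $\theta$ satisfies*

$$R_n(\theta)\ \ge\ (c^*-o(1))\,\log(n)\,\exp\Big(\kappa\,\frac{\log(n)^2}{w_n^2}\Big).$$

The complete proof is in Appendix A. Its first step extracts from the machine a sequential test of $\theta$ against an alternative $\nu\in\Lambda$, which must collect about $\log(n)$ units of evidence.

Next, we label each state with the logarithm of the probability, under $\nu$, that the test accepts $\theta$ from that state. A lossless test would change its label by exactly the log-likelihood ratio of each observation. There are only $w$ labels in a range of length $\log(n)$, so typical updates are rounded by about $\log(n)/w$. We show that this wastes a fraction of order $(\log(n)/w)^2$ of the information.

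When $w\ll\log n$, a different argument is needed. The acceptance probability is a ratio of the probabilities of two events that involve only $w$ informative observations, however long the test runs. Such a ratio can differ polynomially in $n$ between $\theta$ and $\nu$ only if the events are extremely rare, and this forces many suboptimal plays.

Combining Theorems 3, 5 and 6 gives exact thresholds. For sufficiency in the first three rows below, apply Theorem 5 with the budget $\min(w_n,\lfloor\log n\rfloor)$.

**Corollary 7.** *Let $\theta$ be regular with $c^*>0$ and $x^*\ne0$. A consistent sequence of machines that uses $w_n$ states on $\theta$ and has the regret on the left exists if and only if the condition on the right holds.*

| Regret on $\theta$ | Condition on the number of states |
|---|---|
| at most $n^{o(1)}$ | $w_n/\sqrt{\log n}\to\infty$ |
| at most $\log(n)^{O(1)}$ | $w_n=\Omega\big(\log(n)/\sqrt{\log\log n}\big)$ |
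| $O(\log n)$ | $w_n=\Omega(\log n)$ |
| $(c^*+o(1))\log n$ | $w_n/\log n\to\infty$ |

*The machines that attain these rates do not depend on $\theta$.*

## 3 Conclusion

The data discarding of Kirschner et al. can be pushed until only $\log_2\log(n)+\omega(1)$ bits remain, while keeping the order of their finite-time bounds and their exact asymptotic constant. With $\log_2\log(n)+O(1)$ bits the constant is lost, and with $\frac12\log_2\log(n)+O(1)$ bits so is consistency. These thresholds do not depend on the dimension or the number of actions.

Some questions remain. The constants in the exponents of Theorems 5 and 6 do not match. We have not determined the best excess over $c^*$ when $w$ is a large constant multiple of $\log(n)$, where the dimension may enter. Finally, the lower bound lets the clock act only through deadlines, as it does in IDS. It does not cover update rules that vary freely with time, which can be much more powerful (Cover, 1968).

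## Appendix A. Additional Proofs and Technical Lemmas

Fix a consistent sequence of machines that uses $w=w_n$ states on $\theta$, with state sets $W=W_n$. Fix $\nu\in\Lambda$, and let $P$ and $Q$ be the laws under $\theta$ and $\nu$. Let $\alpha_n(x)$ be the expected number of plays of $x$ in $n$ rounds under $P$, and put

$$D=\tfrac12\|\nu-\theta\|_{V(\alpha_n)}^2,\qquad U=\sum_{x\ne x^*}\alpha_n(x)\le\frac{R_n(\theta)}{\Delta_{\min}} .$$

In Sections A.1–A.3 we assume that $w\le\log(n)^2$ and that $n$ is large. For a fixed $\delta\in(0,1/6]$, define

$$n_0=\lceil n^{1-2\delta}\rceil,\quad n_1=n_0\lceil n^\delta\rceil,\quad n_2=\lceil n^{1-\delta/2}\rceil,\quad \gamma=n^{-1/n_2},\quad m=(1-3\delta)\log n .$$

Then $n_0\le n_1\le n_2$ and $n_1(\gamma^{-1}-1)\to0$.

### A.1 Reduction to a Sequential Test

Let $Z_s$ be the state from which the machine takes its $s$-th step. Ignoring deadlines, we define $Z_s$ for all $s\ge1$, so that it is a time-homogeneous Markov chain. Step $s$ is executed in round $t_s=\max(t_{s-1},T(Z_s))+1$, where $t_0=0$.

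**Lemma 8.** *There are disjoint sets of states $A\subseteq W$ and $B\supseteq W^c$ with the following properties. Let $\tau=\inf\{s\ge0:Z_{s+1}\in A\cup B\}$, and let $E$ be the event that $\tau<\infty$ and $Z_{\tau+1}\in A$. Then the first $\min(\tau,n_1)$ steps are executed within $n$ rounds, and*

$$P[E,\ \tau\le n_1]\to1,\qquad \mathbb E_Q[\gamma^\tau\mathbf 1_E]+\frac1n\le e^{-m}. \tag{5}$$

**Proof.** By the pigeonhole principle, there is an $L\in\{0,3n_2,\dots,3n_2w\}$ such that no state of $W$ has its deadline in $(L,L+3n_2]$. Note that $L+3n_2\le n$. Call a state of $W$ *short* if its deadline is at most $L$, and *long* otherwise. If $Z_1,\dots,Z_s$ are short, then $t_s\le L+s$.

Let $B$ consist of the states outside $W$ and the long states with $\hat x(i)\ne x^*$.

Say that the chain started at $i$ makes a *run* if, for some $0\le r\le n_0$, both of the following hold:

- its first $r$ steps are taken from short states and play $x^*$;
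- either $r=n_0$, or the state reached is long and its exploitation action is $x^*$.

Since $\langle x^*,\nu-\theta\rangle=0$, a run has the same probability under $P$ and $Q$. Let $A$ be the set of states in $W$ from which this probability is at least $1/2$. Then $A$ and $B$ are disjoint, and all states outside $A\cup B$ are short. This gives the claim about execution times.

Suppose that $E$ occurs with $\tau\le n_2$ and is followed by a run. The run ends by round $L+2n_2$. Either it contains $n_0$ plays of $x^*$, or the machine then exploits $x^*$ through round $L+3n_2$. In both cases $x^*$ is played at least $n_0$ times. This action is suboptimal for $\nu$, so consistency gives

$$Q[E,\ \tau\le n_2]\le n^{o(1)}/n_0 .$$

Since $\gamma^{n_2}=1/n$, the second part of (5) follows.

Under $P$, absorption in $B$ within $n_1$ steps means that the machine either leaves $W$ or plays a suboptimal action $n_2$ times by round $n$. Both events have probability $o(1)$.

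It remains to bound $P[\tau>n_1]$. Split the first $n_1$ steps into $\lceil n^\delta\rceil$ blocks of length $n_0$. Call a block *broken* if the chain is not yet absorbed at its start and makes no run from there. Given that the chain is not yet absorbed, a block is broken with probability at least $1/2$. A broken block contains either a suboptimal play executed by round $n$, or an entry into $B$. The latter can occur in at most one broken block. Thus

$$\tfrac12\lceil n^\delta\rceil\,P[\tau>n_1]\le U+1\le n^{o(1)},$$

which completes the proof. ∎

By (5), the initial state lies outside $A\cup B$.

### A.2 Information Lost to Rounding

**Lemma 9.** *There is a universal constant $c>0$ such that*

$$D\ge m+\frac{c\,m}{(1+4w/m)^2}-o(\log n).$$

**Proof.** Label each state $i$ with

$$h(i)=\log\Big(\frac1n+\mathbb E_Q[\gamma^\tau\mathbf 1_E\mid Z_1=i]\Big)\in[-\log n,\log2].$$

The label is nonnegative on $A$ and equals $-\log n$ on $B$. By (5), it is at most $-m$ at the initial state. The set $H$ of labels has at most $w+1$ elements. For $u\in\mathbb R$, define

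$$r(u)=1+\sum_{z\in H}e^{-|u-z|},\qquad g(u)=r(u)^{-2},\qquad f(u)=\int_0^ug(v)\,dv .$$

Thus $r$ measures the local density of labels. Since $\log r$ is $1$-Lipschitz and $0<g\le1$,

$$|g(u+v)-g(u)|\le\min\big\{1,\ 2|v|,\ 2|v|e^{2|v|}g(u)\big\}. \tag{6}$$

We also use $\phi(u)=e^u-1-u$ and $\psi(u)=\min(u^2,|u|)$, which satisfy $\psi\le3\phi$.

Consider one step from a state outside $A\cup B$. Write $h$ and $h'$ for the labels before and after the step, and $\mathbb E_s$ for expectation under $P$ given the past. Let $x$ be the action, $\epsilon$ the noise, and $a=\langle x,\theta-\nu\rangle\in[-1,1]$. The log-likelihood ratio of the reward and the *rounding error* are

$$\zeta=a\epsilon+a^2/2,\qquad \xi=h'-h-\zeta .$$

*Rounding loses information.* Put $\eta=\gamma^{-1}-1$. By a change of measure, $\mathbb E_s[e^\xi]$ is the conditional mean of $e^{h'-h}$ under $Q$. By the definition of the labels and the Markov property, this is at most $1+\eta$. Therefore

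$$\mathbb E_s[\xi]\le\eta-\mathbb E_s[\phi(\xi)]. \tag{7}$$

*Sparse labels force rounding.* Condition on an action with $a\ne0$, and set $\varrho=|a|/(20r(h))$. At most $e^2r(h)$ labels lie within distance $2$ of $h$. The probability that $h+\zeta$ is within $\varrho$ of one of them is at most

$$e^2r(h)\cdot\frac{2\varrho}{|a|\sqrt{2\pi}}<0.3 .$$

Also, $|\zeta|\le3/2$ with probability at least $0.68$. Since $h+\zeta+\xi\in H$, we get $|\xi|\ge\varrho$ with probability at least $1/3$. On that event $\phi(\xi)\ge\varrho^2/3$. Averaging over the action yields

$$g(h)\,\mathbb E_s[a^2]\le3600\,\mathbb E_s[\phi(\xi)]. \tag{8}$$

*Crossing sparse regions is costly.* Let $b=g(h+\zeta)-g(h)$. Integrating (6) gives

$$f(h+\zeta)-f(h)\le g(h)\big(\zeta+\zeta^2e^{2|\zeta|}\big),\qquad f(h')-f(h+\zeta)\le(g(h)+b)\,\xi+\psi(\xi).$$

Since $|b|\le1$, we have $b\xi\le b^2+\psi(\xi)$. By (6), $b^2\le4\zeta^2e^{4|\zeta|}g(h)$. Hence

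$$f(h')-f(h)\le g(h)\big(\xi+\zeta+5\zeta^2e^{4|\zeta|}\big)+6\phi(\xi).$$

Now $\mathbb E_s[\zeta]=\mathbb E_s[a^2]/2$ and $|\zeta|\le|a|(|\epsilon|+1/2)$. So $\mathbb E_s[\zeta+5\zeta^2e^{4|\zeta|}]$ is at most a universal constant times $\mathbb E_s[a^2]$. With (7) and (8), we obtain a universal $C$ such that

$$\mathbb E_s[f(h')-f(h)]\le\eta+C\,\mathbb E_s[\phi(\xi)]. \tag{9}$$

*Summation.* Sum over the first $\min(\tau,n_1)$ steps, and let $\Phi$ be the expected sum of $\phi(\xi)$. The expected sum of $\zeta$ is at most $D$, because these steps are executed by round $n$.

With probability $1-o(1)$, the label travels from at most $-m$ to at least $0$. In every case, the total changes of $h$ and $f(h)$ are at least $-\log(2n)$. Since $n_1\eta\to0$, inequalities (7) and (9) give

$$m-o(\log n)\le D-\Phi,\qquad \int_{-m}^0g(u)\,du-o(\log n)\le C\,\Phi .$$

Finally, $\int_{-m}^0r(u)\,du\le m+2(w+1)\le m+4w$. Jensen's inequality gives $\int_{-m}^0g(u)\,du\ge m(1+4w/m)^{-2}$, and the lemma follows with $c=1/C$. ∎

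### A.3 Suboptimal Plays with Very Few States

**Lemma 10.** *If $m\ge30w$, then $U\ge w\exp\big(m^2/(16w^2)\big)$.*

**Proof.** Let $\bar U=\max(U,w)$ and $\lambda=w/(2\bar U)\le1/2$. Treat $A$ and $B$ as two absorbing nodes. From any other state, define a *jump* as follows:

- With probability $\lambda$, go directly to $B$.
- Otherwise run the chain, sending it to $B$ with probability $1-\gamma$ before each step. Stop upon absorption, or after the first step that plays an action other than $x^*$.

Let $\pi_P$ and $\pi_Q$ be the probabilities that repeated jumps lead from the initial state to $A$. By (5), $\pi_Q\le e^{-m}$.

By (5) and Markov's inequality, with $P$-probability at least $3/4-o(1)$ the original chain is absorbed in $A$ within $n_1$ steps, of which at most $4\bar U$ are suboptimal. Such a path consists of at most $5\bar U$ jumps. Using $1-\lambda\ge e^{-2\lambda}$, we find

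$$\pi_P\ge(3/4-o(1))\,\gamma^{n_1}(1-\lambda)^{5\bar U}\ge\tfrac12e^{-5w}\ge e^{-6w}.$$

*Absorption probabilities as ratios.* Draw one independent jump from every non-absorbing state, and draw an arrow from the state to the endpoint of its jump. Let $G$ be the event that the arrows contain no cycle, counting loops as cycles. Let $G_A\subseteq G$ be the event that, in addition, they lead from the initial state to $A$. All arrows point to $B$ with probability at least $\lambda^w$, so $G$ has at least this probability. We claim that

$$\pi_P=\frac{P[G_A]}{P[G]},\qquad \pi_Q=\frac{Q[G_A]}{Q[G]} . \tag{10}$$

This is the classical forest formula (Freidlin and Wentzell, 1984, Chapter 6), and we include a proof. Let $z(j)$ be the probability that $G$ holds and the arrows lead from $j$ to $A$. Fix a non-absorbing state $i$ and condition on all other arrows. If they contain a cycle, all conditional values of $z$ vanish.

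Otherwise, they lead from each node to exactly one of $i$, $A$ and $B$. Let $p_i,p_A,p_B$ be the probabilities that a jump from $i$ lands in these three classes. The conditional values of $z$ on the classes are $p_A$, $p_A+p_B$ and $0$. Their mean over a jump from $i$ is

$$p_ip_A+p_A(p_A+p_B)=p_A,$$

which is the conditional value of $z(i)$. So $z$ is harmonic for the jump chain. It vanishes at $B$ and equals the probability of $G$ at $A$. Absorption is certain, and (10) follows.

*Change of measure.* Each jump observes at most one reward whose law differs between $P$ and $Q$. The log-likelihood ratio $S$ of the whole collection of jumps is therefore a sum of at most $w$ independent terms. Each has the form $a\epsilon+a^2/2$, where $a\in[-1,1]$ is determined before $\epsilon$ is drawn. Thus $\mathbb E_P[e^{uS}]\le e^{wu(1+u)/2}$ for $u>0$.

For any event $F$, Hölder's inequality gives

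$$P[F]=\mathbb E_Q[e^S\mathbf 1_F]\le\mathbb E_P[e^{uS}]^{\frac1{1+u}}\,Q[F]^{\frac u{1+u}}\le e^{wu/2}\,Q[F]^{\frac u{1+u}} .$$

Write $p(F)=-\log P[F]$ and $q(F)=-\log Q[F]$. Optimizing over $u$ gives $\sqrt{q(F)}\le\sqrt{p(F)}+\sqrt{w/2}$. The same holds with $P$ and $Q$ exchanged. Hence, for events of positive probability,

$$-\sqrt{2w\,p(F)}\le q(F)-p(F)\le\sqrt{2w\,p(F)}+w/2. \tag{11}$$

*Conclusion.* By (10), $p(G_A)-p(G)\le6w$. Also $p(G)\le w\log(2\bar U/w)$, so

$$p(G)\le p(G_A)\le w\big(7+\log(\bar U/w)\big).$$

Applying (11) to both events yields

$$m\le q(G_A)-q(G)\le7w+w\sqrt{8\big(7+\log(\bar U/w)\big)} .$$

For $m/w\ge30$, this rearranges to

$$\log\frac{\bar U}w\ge\frac{(m/w-7)^2}8-7\ge\frac{m^2}{16w^2}.$$

In particular $\bar U>w$, so $\bar U=U$. ∎

### A.4 Lower Bound: Proof of Theorem 6

Choose $\rho_0\ge60$ such that $\Delta_{\min}e^{u^2/64}/u\ge c^*e^{u^2/100}$ for all $u\ge\rho_0$. With $c$ from Lemma 9, choose $0<\kappa\le1/100$ such that

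$$e^{\kappa u^2}\le1+\frac{c\,u^2}{(u+4)^2}\qquad\text{for }0\le u\le\rho_0 .$$

Let $\rho_n=\log(n)/w_n$. It suffices to prove the theorem along subsequences on which $\rho_n\to\rho\in[0,\infty]$. If $\rho>0$, then eventually $w_n\le\log(n)^2$, so Lemmas 8–10 apply.

*Case $\rho=0$.* This is the classical argument. For $\nu\in\Lambda$, the quantity $D$ is the relative entropy between the two laws of the first $n$ rounds. The Bretagnolle–Huber inequality states that $P[F]+Q[F^c]\ge e^{-D}/2$ for every event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

Let $F$ be the event that $x^*$ is played at most $n/2$ times. By consistency, both probabilities are at most $n^{-1+o(1)}$. So $\liminf D/\log n\ge1$ for every $\nu\in\Lambda$, and Lemma 12, applied to $\alpha_n/\log n$, gives the claim.

*Case $0<\rho\le\rho_0$.* Apply Lemma 9 and then let $\delta\to0$. For every $\nu\in\Lambda$,

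$$\liminf\frac D{\log n}\ge1+\frac{c\,\rho^2}{(\rho+4)^2}\ge e^{\kappa\rho^2}.$$

Lemma 12, applied to $\alpha_n/(e^{\kappa\rho^2}\log n)$, gives the claim.

*Case $\rho>\rho_0$.* Since $c^*>0$, Lemma 12 shows that $\Lambda$ is nonempty. Take any $\nu\in\Lambda$ and $\delta=1/6$. Then $m/w=\rho_n/2\ge30$ eventually, and Lemma 10 gives

$$R_n(\theta)\ge\Delta_{\min}U\ge\Delta_{\min}\frac{\log n}{\rho_n}e^{\rho_n^2/64}\ge c^*\log(n)\,e^{\kappa\rho_n^2}.$$

This completes the proof. ∎

### A.5 Technical Lemmas

**Lemma 11.** *Lebesgue-almost every instance is regular.*

**Proof.** Fix the optimal action $x^*\neq0$, and let $\mathcal M_u=\{\nu\in\mathcal M:\langle x^*,\nu\rangle=u\}$. Suppose $u\ne0$ lies in the interior of the range of $\langle x^*,\cdot\rangle$ on $\mathcal M$. Then $\mathcal M_u$ has dimension $d-1$ and lies in no hyperplane through the origin. So instances are dense in $\mathcal M_u$.

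For $x\ne x^*$, the function $u\mapsto\max_{\nu\in\mathcal M_u}\langle x-x^*,\nu\rangle$ is concave. It is positive somewhere, because the origin is interior to $\mathcal M$. Hence it has at most two zeros.

Where this function is negative, $x$ contributes nothing to $\mathcal C^*\cap\mathcal M_u$. Where it is positive, convexity shows that every $\nu\in\mathcal M_u$ with $\langle x-x^*,\nu\rangle\ge0$ is a limit of points of $\mathcal M_u$ with strict inequality, and therefore of instances with strict inequality.

So $\theta$ is regular unless $\langle x^*,\theta\rangle$ takes one of finitely many values. If $x^*=0$, the same argument with $\mathcal M$ in place of $\mathcal M_u$ shows that $\theta$ is regular. ∎

**Lemma 12.** *Let $\theta$ be regular. Suppose the allocations $\beta_n$ satisfy $\liminf\frac12\|\nu-\theta\|^2_{V(\beta_n)}\ge1$ for each $\nu\in\Lambda$. Then $\liminf\sum_x\beta_n(x)\Delta(x)\ge c^*$. In particular, $c^*=0$ if $\Lambda$ is empty.*

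**Proof.** We may assume that the lower limit of the costs is finite. Pass to a subsequence that attains it and on which $\beta_n(x)\to\beta(x)$ for all $x\ne x^*$. Set $\beta(x^*)=0$.

The action $x^*$ contributes nothing to the constraints indexed by $\Lambda$. So $\beta$ satisfies the constraint in (1) on $\Lambda$, and by regularity on $\mathcal C_0$.

For $\varepsilon>0$, the compact set $\{\nu\in\mathcal C^*:\frac{1+\varepsilon}2\|\nu-\theta\|^2_{V(\beta)}\le1\}$ is thus disjoint from $\mathcal C_0$. On this set, $\langle x^*,\nu-\theta\rangle^2$ is bounded away from zero. Hence $(1+\varepsilon)\beta+\lambda e_{x^*}$ is feasible in (1) for large $\lambda$, and $c^*\le(1+\varepsilon)\sum_x\beta(x)\Delta(x)$. Let $\varepsilon\to0$. For the last claim, take $\beta_n=0$. ∎

**Proof of Lemma 2.** First consider the trial with exact rewards. By (2), it reports a suboptimal action with probability at most $1/((N/2)\log(N/2))\le1/N$. If it gives no report, then $s_N\ge N/2$. When $x^*\ne0$, this has vanishing probability by Theorem 1 and Markov's inequality.

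Now partition $\mathbb R$ into finitely many intervals. Given a reward $y$, draw $\tilde y$ from the standard Gaussian conditioned on the interval containing $y$. We can choose the partition so that, for every $|v|\le1$ and $y\sim\mathcal N(v,1)$, the laws of $y$ and $\tilde y$ are within $N^{-2}$ in total variation. It suffices to take two tails of small mass, and intervals between them on which the density ratio $e^{vy-v^2/2}$ is nearly constant.

Feed $\tilde y$ to IDS in place of $y$. The joint law of the actions and the report changes by at most $1/N$ in total variation. Since gaps are at most one, the three stated properties follow.

In the modified procedure, $\theta$ enters the joint law only through the probabilities of the intervals given the actions. So the conditional law of the next action, or of the final report, given the list of past actions and intervals does not depend on $\theta$. A machine that stores this list and samples from these conditional laws reproduces the law of the actions and the report on every instance. It needs no clock, and there are finitely many lists of length at most $N$. ∎
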